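# The Exact Error of Gaussian Approximation for g-Prior Posteriors, with an Extension to Nonlocal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression with a hierarchical $g$-prior, we find the exact asymptotic Hellinger distance between the posterior and the nearest normal distribution. The formula covers every signal strength, a number of covariates $p$ as large as a fixed fraction of the sample size $n$, and known or unknown error variance. Fang and Ghosh (2024) proved a Bernstein–von Mises theorem for $p=O(n^{1/4})$ and signal strength of order $n$. In that setting their conclusion holds if and only if $p=o(n^{1/2})$. After James–Stein recentring and rescaling it holds for all $p=o(n)$, and no normal approximation goes further. For $p$ proportional to $n$ we identify the non-normal limit and show that credible ellipsoids retain their nominal coverage. We also treat nonlocal priors with unknown error variance.

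## 1 Introduction

A Bernstein–von Mises (BVM) theorem replaces a posterior distribution by a normal one. When the dimension grows with the sample size, the replacement can fail for two reasons. The prior may move the centre or change the spread, or the posterior may cease to have a normal shape. A better choice of normal distribution repairs the first failure but not the second.

Sufficient conditions for a BVM theorem in regression of growing dimension were given by Ghosal (1999) and Bontemps (2011). The latter covers $g$-priors with a deterministic $g$, as well as priors that are nearly constant around the truth. Johnstone (2010) studied Gaussian priors in sequence models. For hierarchical $g$-priors (Zellner, 1986; Liang et al., 2008), Sparks et al. (2015) studied posterior consistency, and Gao and You (2026) studied risk in the corresponding normal means model. Scott and Berger (2010) discuss a normal means example in which the hierarchical and empirical Bayes posteriors do not merge. For general smooth posteriors, Katsevich (2023) found the leading term in the error of the Laplace approximation.

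The closest work is Fang and Ghosh (2024). Under a beta prime prior on $g$, they show that the posterior merges with $N(\hat\beta,\sigma_0^2(X^TX)^{-1})$ if $p\to\infty$, $p=O(n^{1/4})$, and the signal strength $\lambda=\beta_0^TX^TX\beta_0/\sigma_0^2$ is of order $n$. They also treat the nonlocal priors of Johnson and Rossell (2012) with known variance, and leave the unknown variance case open.

Our aim is to determine how far the posterior $\Pi$ is from the class of *all* normal distributions $G$, including those chosen after seeing the data. For a class of priors on $g$ containing theirs, and with no condition on $\lambda$, we prove that
$$E_0\inf_G H^2(\Pi,G)\sim\Psi(p/\lambda,\gamma_n)$$
for an explicit algebraic function $\Psi$. Here $\gamma_n=0$ for known variance. For unknown variance, $\gamma_n\sim p/(n-p)$ is assumed bounded. The formula gives the exact rate and constant when the distance tends to zero, and the exact limit when it does not. We also obtain the exact error of the classical approximation for $p=o(n)$, and a limit theorem for the range in which every normal approximation fails.

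Section 2 collects the tools. Section 3 states the results for $g$-priors and Section 4 those for nonlocal priors. Section 5 is a short discussion, and Section 6 contains the proofs of the main results.

## 2 Some Preliminary Results

### 2.1 Hellinger distance criterion

Let $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $H^2(P,Q)=2-2\rho(P,Q)$. Convergence in $H$ is equivalent to convergence in total variation, and $H^2$ is convex. The affinity $\rho$ cannot decrease when $P,Q$ are replaced by the laws of a statistic. It is jointly upper semicontinuous under weak convergence.

For $G_i=N(\mu_i,\Sigma_i)$, put $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. Then
$$\rho(G_1,G_2)=\frac{|\Sigma_1|^{1/4}|\Sigma_2|^{1/4}}{|\bar\Sigma|^{1/2}}\exp\Big\{-\tfrac18(\mu_1-\mu_2)^T\bar\Sigma^{-1}(\mu_1-\mu_2)\Big\}.\tag{1}$$
Let $l_i$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. From $H^2\le-2\log\rho$ and $\log\cosh y\le y^2/2$ we get
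$$H^2(G_1,G_2)\le\tfrac14(\mu_1-\mu_2)^T\bar\Sigma^{-1}(\mu_1-\mu_2)+\tfrac18\sum_i\log^2 l_i.\tag{2}$$

### 2.2 Chi-squared variables and Gaussian polynomials

Every fixed moment of $|\chi^2_m-m|/\sqrt m$ and of $m/\chi^2_m$ is bounded for large $m$. We also need a noncentral version, where $\chi_p^2(\lambda)$ has mean $p+\lambda$.

**Lemma 1.** *If $p\to\infty$, then for any sequence $\lambda\ge0$ the ratio $(p+\lambda)/\chi^2_p(\lambda)$ tends to one in probability, and each of its moments is eventually bounded.*

*Proof.* The variance of $\chi_p^2(\lambda)$ is $2p+4\lambda$, which gives the convergence. Write $\chi_p^2(\lambda)=(\sqrt\lambda+\xi_1)^2+\chi^2_{p-1}$ with independent terms. If $\lambda\le p$, keep only the second term. If $\lambda>p$, then
$$E\{\chi^2_p(\lambda)\}^{-j}\le(4/\lambda)^j+2e^{-\lambda/8}E(\chi^2_{p-1})^{-j}\le C\lambda^{-j}.\qquad\square$$

Two published inequalities will be used. Let $f$ be a nonzero polynomial in a Gaussian vector of any dimension.

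- If $\deg f\le2$, then $P\{|f|\le\epsilon(Ef^2)^{1/2}\}\le C\sqrt\epsilon$ with an absolute constant $C$ (Carbery and Wright, 2001).
- If $\deg f\le4$, then $(Ef^4)^{1/2}\le81\,Ef^2$, by hypercontractivity (Janson, 1997, Chapter 5).

Let $\phi$ be the $N_p(0,I)$ density. For $F\in L^2(\phi)$ define
$$\mathcal SF(u)=\int F(y)e^{u^Ty-\|u\|^2/2}\phi(y)\,dy.$$
This standard transform sends the Hermite polynomial with multi-index $\alpha$ to $u^\alpha$. It is therefore an isometry if power series are normed by $\|\sum c_\alpha u^\alpha\|^2=\sum\alpha!\,c_\alpha^2$. For homogeneous polynomials $P,Q$ of degrees $i,j$, the Cauchy–Schwarz inequality and Vandermonde's identity give
$$\|PQ\|^2\le\binom{i+j}{i}\|P\|^2\|Q\|^2.\tag{3}$$

The next lemma lets us handle all normal distributions at once. Write $\theta=(\theta_1,\theta_\perp)\in\mathbb R\times\mathbb R^k$ with $k=p-1$, and put
$$R=\sqrt{k/2}\,\log(\|\theta_\perp\|^2/k).$$

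**Lemma 2.** *Let $p\to\infty$. Suppose that $P_n$ has a density on $\mathbb R^p$ and that $\theta_\perp$ is spherically symmetric under $P_n$. Let $G_n$ be normal distributions with $\liminf\rho(P_n,G_n)>0$. Then there are constants $a_n,r_n$ and $b_n>0$ such that $\big((\theta_1-a_n)/b_n,\;R-r_n\big)$ converges weakly to $N_2(0,I)$ under $G_n$.*

*Proof.* Rescaling $\theta_\perp$ only shifts $R$. So we may assume that $M=E_{G_n}\theta_\perp\theta_\perp^T$ has trace $k$. We first show that $K=\|M-I\|_F$ is bounded.

Suppose $K\to\infty$ along a subsequence. Put $B=(M-I)/K$ and $T=k\,\theta_\perp^TB\theta_\perp/\|\theta_\perp\|^2$. Since $B$ has trace zero and Frobenius norm one, $E_{P_n}T^2=2k/(k+2)\le2$. Under $G_n$ the polynomial $\theta_\perp^TB\theta_\perp$ has mean $K$. By the Carbery–Wright inequality its modulus exceeds $\sqrt K$ with probability tending to one. Also $\|\theta_\perp\|^2/k$ has mean one. Thus $|T|\to\infty$ under $G_n$, while $T$ is tight under $P_n$. This forces $\rho(P_n,G_n)\to0$, a contradiction.

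Let $\mu$ and $\Gamma$ be the mean and covariance of $\theta_\perp$ under $G_n$. Since $\mu\mu^T\preceq M$, we have $\|\mu\|^2\le1+K$ and $\|\Gamma-I\|_F\le1+2K$. Represent $\theta_\perp$ as $\mu+\Gamma^{1/2}\xi_\perp$ and the standardized $\theta_1$ as $e^T\xi$, where $\xi\sim N_p(0,I)$ and $\|e\|=1$. The difference $\|\theta_\perp\|^2-\|\xi_\perp\|^2$ has mean zero and variance $4\mu^T\Gamma\mu+2\|\Gamma-I\|_F^2=O(1)$. Hence
$$\|\theta_\perp\|^2=\{\|\xi\|^2-(e^T\xi)^2\}+O_P(1).$$
The term in braces is $\chi^2_k$ and independent of $e^T\xi$. The central limit theorem completes the proof. $\square$

### 2.3 Notations

We write $\hat\beta=(X^TX)^{-1}X^TY$ and $P_X=X(X^TX)^{-1}X^T$. The symbols $P_0,E_0$ refer to $Y\sim N(X\beta_0,\sigma_0^2I_n)$. The variance $\sigma_0^2$ is fixed, while $p,X,\beta_0$ may depend on $n$. For numerical sequences, $\sim$ means that the ratio tends to one, and $\asymp$ means that it is eventually bounded away from zero and infinity. The constant $C$ may change from line to line.

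## 3 Bernstein–von Mises theorem for g-priors

Let $X$ be $n\times p$ of rank $p\le n$. Throughout this section $p\to\infty$. The model is
$$Y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n),\qquad \beta\mid g,\sigma^2\sim N(0,g\sigma^2(X^TX)^{-1}),\qquad g\sim\pi.$$
The density $\pi$ may depend on $n$. Unless stated otherwise, it satisfies the following condition.

**(P)** *The density $\pi$ is positive and continuously differentiable on $(0,\infty)$. For a constant $L$ free of $n$, $|g\pi'(g)|\le L\pi(g)$ for all $g$, and $\int_0^1\pi(g)\,dg\le L\pi(1)$.*

Condition (P) holds for $\pi(g)\propto g^{b-1}(1+g/g_n)^{-a-b}$, with fixed $a,b>0$ and any $g_n\ge1$. The choice $g_n=1$ is the prior of Fang and Ghosh (2024). The choice $g_n=n$, $b=1$ is the hyper-$g/n$ prior.

We treat two cases together.

- **Known variance.** Put $\hat\sigma^2=\sigma^2=\sigma_0^2$ and $\gamma_n=0$.
- **Unknown variance.** Let $\sigma^2\sim IG(c/2,d/2)$ independently of $g$, with fixed $c,d>0$. Put $\nu=n+c$, $m=\nu-p$, $\hat\sigma^2=\{d+Y^T(I-P_X)Y\}/m$ and $\gamma_n=p/m$.

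We discard the null set on which $P_XY=0$ and define
$$\lambda=\frac{\beta_0^TX^TX\beta_0}{\sigma_0^2},\qquad w=\frac{p\hat\sigma^2}{Y^TP_XY},\qquad \hat\kappa=\frac{w}{(1-w)_+}.$$
A positive number divided by zero is read as $\infty$.

Let $\Pi$ be the marginal posterior of $\beta$, and let
$$\Delta(Y)=\inf\{H^2(\Pi,G):G\text{ is a normal distribution on }\mathbb R^p\}.$$
Three particular normal distributions will appear. The first is $G_*$, which has the mean and covariance of $\Pi$. The other two are
$$G_0=N\big(\hat\beta,\sigma_0^2(X^TX)^{-1}\big),\qquad G_{JS}=N\big((1-w)\hat\beta,\ \max(1-w,\tfrac12)\,\hat\sigma^2(X^TX)^{-1}\big).$$
For $w\le1/2$, $G_{JS}$ is the familiar empirical Bayes posterior of James–Stein type (Efron and Morris, 1973).

Put $\theta=O(X^TX)^{1/2}\beta/\hat\sigma$, where the orthogonal matrix $O$ is chosen so that $\hat\beta$ is mapped to $\sqrt{p/w}\,e_1$. Let $\omega=1/(1+g)$, $x=\omega/w$ and $\eta=\gamma_n/(1+\gamma_n)$. By conjugacy, the posterior of $\theta$ is the law of
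$$\theta=(1-\omega)\sqrt{p/w}\,e_1+\sqrt v\,\xi,\qquad v=(1-\omega)\frac{\sigma^2}{\hat\sigma^2}=(1-\omega)\{1+\eta(x-1)\}J.\tag{4}$$
Here $\omega$, $J$ and $\xi\sim N_p(0,I)$ are independent. We have $J=1$ for known variance and $J=\nu/\chi^2_\nu$ for unknown variance. Representation (4) holds for every prior on $g$.

The posterior density of $x$ is proportional to
$$f(x)\,\ell(wx)\,\mathbf 1\{wx<1\},\qquad \ell(\omega)=\omega^{-1}\pi\{(1-\omega)/\omega\},\tag{5}$$
where $f$ is the density of $\chi_p^2/p$ for known variance and of $F_{p,m}$ for unknown variance. In particular, the posterior of $\theta$ depends on $Y$ only through $w$.

We first describe the posterior of the shrinkage factor. Let $h=\sqrt{2(1+\gamma_n)/p}$ and $Z=(x-1)/h$.

**Lemma 3.** *Let $\gamma_n$ be bounded. Along any sequence of data vectors, the following hold under the posterior.*

*(i) If $\limsup w<1$, then $Z\to N(0,1)$ weakly and in all moments.*

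*(ii) If $\liminf w\ge1$, then $\omega\to1$ in probability, and $\sup_yP(|\sqrt p\log v-y|\le K\mid Y)\to0$ for every fixed $K$.*

For $\kappa,\gamma\ge0$ define
$$\Psi(\kappa,\gamma)=2-2\left[\frac{4(1+\gamma)(1+\kappa)^2}{\{2+\kappa^2+\gamma(1-\kappa)^2\}\{1+(1+\gamma)(1+4\kappa+\kappa^2)\}}\right]^{1/4},\tag{6}$$
and let $\Psi(\infty,\gamma)=2$. This function is continuous. We check in Section 6 that it vanishes only at the origin, and that
$$\Psi(\kappa,\gamma)\sim\kappa^3/2+\gamma^2/8\qquad\text{as }(\kappa,\gamma)\to(0,0).\tag{7}$$

The next result holds for all data vectors and uses no sampling assumption.

**Proposition 4.** *Let $\gamma_n$ be bounded. Then*
$$\sup_Y\left|\frac{\Delta(Y)}{\Psi(\hat\kappa,\gamma_n)}-1\right|\to0.$$
*For all large $n$ and all $Y$,*
$$H^2(\Pi,G_{JS})\le C(w+\gamma_n^2),\qquad H^2(\Pi,G_*)\le C\Delta(Y).$$
*Along any sequence with $w+\gamma_n\to0$, we have $H^2(\Pi,G_*)\sim\Delta(Y)$.*

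### 3.1 Fixed $\sigma^2$ case

Averaging over the data gives the following theorem.

**Theorem 5.** *Let $\sigma^2$ be known. For every sequence of designs and true coefficients:*

*(i) $E_0H^2(\Pi,G_0)\sim2-2\exp\{-p^2/(8\lambda)\}$.*

*(ii) With $\kappa=p/\lambda$,*
$$E_0\Delta(Y)\sim\Psi(\kappa,0)=2-2\left\{1+\frac{\kappa^3(4+\kappa)}{4(1+\kappa)^2}\right\}^{-1/4}.$$

*(iii) $E_0H^2(\Pi,G_{JS})=O(p/\lambda)$. If $p/\lambda\to0$, then $E_0H^2(\Pi,G_*)\sim\frac12(p/\lambda)^3$.*

Thus the classical BVM theorem holds if and only if $p^2=o(\lambda)$. Some normal approximation is valid if and only if $p=o(\lambda)$, and in that case $G_{JS}$ is valid.

### 3.2 Unknown $\sigma^2$ case

Uncertainty about $\sigma^2$ is a second source of non-normality, measured by $\gamma_n$.

**Theorem 6.** *Let $\sigma^2\sim IG(c/2,d/2)$. For every sequence of designs and true coefficients:*

*(i) If $p=o(n)$, then $E_0H^2(\Pi,G_0)\sim2-2\exp\{-\frac18(p^2/\lambda+p/n)\}$.*

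*(ii) If $\limsup p/n<1$, then $E_0\Delta(Y)\sim\Psi(p/\lambda,\gamma_n)$.*

*(iii) $E_0H^2(\Pi,G_{JS})=O(p/\lambda+p^2/n^2)$. If $p/\lambda+p/n\to0$, then $E_0H^2(\Pi,G_*)\sim\frac12(p/\lambda)^3+\frac18(p/n)^2$.*

*(iv) If $\liminf p/n>0$, then $\liminf_n\inf_Y\Delta(Y)>0$. This part holds for every sequence of prior distributions on $g\in(0,\infty)$, without (P).*

*Consequently, over the whole range $p\le n$,*
$$E_0H^2(\Pi,G_0)\asymp\min\Big\{1,\frac{p^2}\lambda+\frac pn\Big\},\qquad E_0\Delta(Y)\asymp\min\Big\{1,\frac{p^3}{\lambda^3}+\frac{p^2}{n^2}\Big\}.\tag{8}$$

For $\lambda\asymp n$, Theorems 5 and 6 replace the condition $p=O(n^{1/4})$ by the necessary and sufficient condition $p=o(n^{1/2})$. With $G_{JS}$ in place of $G_0$, the necessary and sufficient condition is $p=o(n)$.

### 3.3 Proportional dimension case

The posterior has a simple limit even when it is far from every normal distribution. On the event $w<1$, define
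$$U=\frac{\theta_1-(1-w)\sqrt{p/w}}{\sqrt{1-w}},\qquad V=\sqrt{k/2}\,\log\frac{\|\theta_\perp\|^2}{k(1-w)}.$$
By (4), the direction of $\theta_\perp$ is uniform and independent of $(U,V)$. So the law of $(U,V)$ determines the whole posterior. Put
$$\Sigma=\begin{pmatrix}1+2\kappa(1+\gamma)&\sqrt{2\kappa}\,(\kappa+\kappa\gamma-\gamma)\\ \sqrt{2\kappa}\,(\kappa+\kappa\gamma-\gamma)&1+\kappa^2+\gamma(1-\kappa)^2\end{pmatrix}.\tag{9}$$

**Theorem 7.** *With known or unknown variance, let $p/\lambda\to\kappa<\infty$ and $\gamma_n\to\gamma<\infty$. Then $P_0(w<1)\to1$, and the following hold.*

*(i) The Hellinger distance between the posterior of $(U,V)$ and $N_2(0,\Sigma)$ tends to zero in $P_0$-probability.*

*(ii) Fix $q\in(0,1)$, and choose $r_Y$ so that $\mathcal C=\{\beta:\|X\beta-(1-w)X\hat\beta\|\le r_Y\}$ has posterior probability $q$. Then $P_0(\beta_0\in\mathcal C)\to q$, and $r_Y^2/(p\sigma_0^2)\to1/(1+\kappa)$ in probability.*

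The squared radius of the least squares confidence ellipsoid is asymptotic to $p\sigma_0^2$, so $\mathcal C$ is smaller when $\kappa>0$. The sampling calculation in (ii) is of the kind used by Beran (1995) for Stein confidence sets.

## 4 Bernstein–von Mises theorem for nonlocal priors

Now place a prior on subsets of the covariates. Given the subset, give its coefficients the product moment prior of Johnson and Rossell (2012). Let $t$ be the true subset. Assume that it has positive prior probability, and let its size $s\ge1$ depend on $n$. Its prior is
$$\pi(\beta_t\mid\sigma^2,t)\propto(\sigma^2)^{-rs-s/2}\exp\Big\{-\frac{\beta_t^TA_t\beta_t}{2\tau\sigma^2}\Big\}\prod_{i\in t}\beta_i^{2r},$$
where $\tau>0$ and the integer $r\ge1$ are fixed. Let $\Pi$ be the posterior of $\beta$, averaged over subsets. Let $G_t(\sigma^2)$ be $N(\hat\beta_t,\sigma^2(X_t^TX_t)^{-1})$ on the coordinates in $t$, with all other coordinates zero. Put
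$$K_t=X_t^TX_t+A_t/\tau,\qquad\tilde\beta=K_t^{-1}X_t^TY,\qquad\tilde\sigma^2=\frac{d+Y^TY-\tilde\beta^TK_t\tilde\beta}{n+c+2rs}.$$

**Theorem 8.** *Suppose that the eigenvalues of $X_t^TX_t/n$ and $A_t$ are bounded away from zero and infinity, and that $\sum_{i\in t}(\beta_{0i}^2+\beta_{0i}^{-2})=o(n)$.*

*(i) For known variance, $E_0H^2(\Pi,G_t(\sigma_0^2))\to0$ if and only if $\pi(t\mid Y)\to1$ in probability.*

*(ii) For $\sigma^2\sim IG(c/2,d/2)$, $E_0H^2(\Pi,G_t(\tilde\sigma^2))\to0$ if and only if $\pi(t\mid Y)\to1$ in probability.*

*(iii) For $\sigma^2\sim IG(c/2,d/2)$, $E_0H^2(\Pi,G_t(\sigma_0^2))\to0$ if and only if $\pi(t\mid Y)\to1$ in probability and*
$$\sqrt s\,B_n=o(n),\qquad\text{where } B_n=\frac{\beta_{0t}^TA_t\beta_{0t}}{\tau\sigma_0^2}-(2r+1)s.\tag{10}$$

For a fixed true model with fixed coefficients, the summability condition and (10) are automatic. The BVM theorem with unknown variance then holds whenever model selection is consistent, which is the property studied by Johnson and Rossell (2012). This answers the question raised by Fang and Ghosh (2024).

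For growing $s$ a new threshold appears. Suppose that $A_t=I$ and $|\beta_{0i}|=b_0$ for all $i\in t$, with a fixed $b_0>0$ and $b_0^2\ne(2r+1)\tau\sigma_0^2$. Then (10) says exactly that $s=o(n^{2/3})$.

## 5 Discussion

For $\lambda\asymp n$, the $g$-prior posterior leaves the classical centre at $p\asymp\sqrt n$ and keeps its normal shape until $p\asymp n$. The matrix (9) explains the second transition. By Lemma 2, any normal distribution that overlaps the posterior makes $U$ and $V$ asymptotically independent and gives $V$ limiting variance one. Uncertainty about $g$ and $\sigma^2$ inflates this variance and in general correlates the two variables.

Three questions are not settled here. With unknown variance and $p/n\to1$, we obtain the order of $E_0\Delta(Y)$ but not its limit. The Zellner–Siow prior does not satisfy (P), so only Theorem 6(iv) applies to it. Finally, Theorem 8 does not give conditions for selection consistency when $s$ grows.

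## 6 Proofs

In the first two proofs, probabilities and expectations refer to the posterior along a fixed sequence of data vectors.

### Proof of Lemma 3

The form of $f$ and condition (P) give
$$\frac{d\log f}{d\log x}=\frac{p(1-x)}{2(1+\gamma_nx)}-1,\qquad\left|\frac{d\log\ell}{d\log\omega}\right|\le1+\frac L{1-\omega}.\tag{11}$$

**(i)** Fix $\omega_1\in(1/2,1)$ with $\limsup w<\omega_1$, and put $L_1=1+L/(1-\omega_1)$. Under the density $f$, $Z\to N(0,1)$, and all moments of $|Z|$, $x$ and $1/x$ are eventually bounded. For $wx\le\omega_1$, (11) gives $|\log\{\ell(wx)/\ell(w)\}|\le L_1|\log x|$. Let $\varphi$ be continuous with $|\varphi(z)|\le C(1+|z|)^j$. By uniform integrability,
$$\int_{wx\le\omega_1}\varphi(Z)\frac{\ell(wx)}{\ell(w)}f(x)\,dx\to E\varphi(N(0,1)).$$

It remains to bound the integral over $\omega_1<wx<1$. By (P) and (11),
$$\int_{\omega_1}^1\ell(\omega)\,d\omega\le\int_0^1\pi(g)\,dg\le\tfrac L2\ell(\tfrac12)\le Cw^{-L_1}\ell(w).$$
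The density $f$ decreases on $[1,\infty)$. Hence $f(y)\le2(y-1)^{-1}P_f\{x\ge(1+y)/2\}$ for $y>1$. Markov's inequality then gives $f(\omega_1/w)\le C_i(w/\sqrt p)^i$ for every fixed $i$. The remaining integral is therefore at most
$$C(\sqrt p/w)^j\,w^{-1-L_1}\,(w/\sqrt p)^i$$
in modulus. This tends to zero for large $i$. Dividing by the case $\varphi=1$ and using (5) proves (i).

**(ii)** Fix $0<\epsilon<1/6$. For $\omega\le1-\epsilon$ we eventually have $x\le1-\epsilon/2$. By (11), the derivative of the log posterior density of $\omega$ with respect to $\log\omega$ is at least some $A_n\to\infty$ on $(0,1-\epsilon]$. Therefore
$$P(\omega\le1-2\epsilon)\le\{(1-2\epsilon)/(1-\epsilon)\}^{A_n}\to0.$$
So $\omega\to1$ in probability.

Given $\sigma^2$, the variable $y=\log(1-\omega)$ has density $f_\sigma(y)\propto e^{\psi_1(y)+\psi_2(y)}$, where
$$\psi_1(y)=y+\log\ell(1-e^y),\qquad\psi_2(y)=(p/2-1)\log(1-e^y)+e^y\,Y^TP_XY/(2\sigma^2).$$
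For $e^y\le3\epsilon$ we have $|\psi_1'|\le2+2L$ and $\psi_2''\ge-6p\epsilon$. Take $n$ so large that $p\epsilon\ge1$. For $e^y\le\epsilon$ and $0\le z\le(p\epsilon)^{-1/2}$, it follows that
$$f_\sigma(y+z)+f_\sigma(y-z)\ge2\sqrt{f_\sigma(y+z)f_\sigma(y-z)}\ge f_\sigma(y)/C,$$
where $C$ depends only on $L$. Integrating over $z$ gives $f_\sigma(y)\le C\sqrt{p\epsilon}$. Given $\sigma^2$, $\log v$ is a translate of $\log(1-\omega)$. Hence
$$\sup_yP(|\sqrt p\log v-y|\le K)\le P(1-\omega>\epsilon)+CK\sqrt\epsilon.$$
Let $n\to\infty$ and then $\epsilon\to0$. $\square$

### Proof of Proposition 4

**Step 1: the function $\Psi$.** The matrix (9) has determinant $|\Sigma|=(1+\gamma)(1+\kappa)^2$. By (1), the affinity between $N_2(0,\Sigma)$ and $N(a,b^2)\otimes N(r,1)$ is largest at $a=r=0$. Its fourth power there is
$$\frac{16\,b^2|\Sigma|}{\{b^2(1+\Sigma_{22})+\Sigma_{11}+|\Sigma|\}^2}.$$
The maximum over $b$ is attained at $b_*^2=(\Sigma_{11}+|\Sigma|)/(1+\Sigma_{22})$. It equals $4|\Sigma|/\{(1+\Sigma_{22})(\Sigma_{11}+|\Sigma|)\}$, which is the fraction in (6). Thus
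$$\Psi(\kappa,\gamma)=\min_{a,b,r}H^2\big(N_2(0,\Sigma),\,N(a,b^2)\otimes N(r,1)\big).\tag{12}$$
This is positive unless $\Sigma_{22}=1$, that is, unless $\kappa=\gamma=0$. The denominator of the fraction in (6) exceeds its numerator by
$$\Sigma_{11}(\Sigma_{22}-1)^2+\Sigma_{12}^2(3-\Sigma_{22}).$$
At the origin this is asymptotic to $\gamma^2+4\kappa^3$, which gives (7).

To prove the uniform assertions it suffices to consider an arbitrary sequence of data vectors. Passing to subsequences, assume $w\to w_\infty\in[0,\infty]$ and $\gamma_n\to\gamma$. Write $R_k=\sqrt{k/2}\log(\|\xi_\perp\|^2/k)$. By (4),
$$R=\sqrt{k/2}\,\log v+R_k,\tag{13}$$
and the two terms are independent. By Stirling's formula and Scheffé's lemma, $R_k\to N(0,1)$ in total variation.

**Step 2: the case $w_\infty\ge1$.** By (13) and Lemma 3(ii), the posterior probability that $R$ lies in an interval of fixed length tends to zero, uniformly in the position of the interval. Suppose that $\rho(\Pi,G_n)$ stayed away from zero for some normal $G_n$. Lemma 2 would make $R-r_n$ tight under $G_n$, while $|R-r_n|\to\infty$ under $\Pi$. This is a contradiction. Hence $\Delta(Y)\to2$, as required.

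**Step 3: the limit of $(U,V)$ when $w_\infty<1$.** Let $\kappa=\lim\hat\kappa$. From (4),
$$\frac v{1-w}=(1-\hat\kappa hZ)(1+\eta hZ)J,\tag{14}$$
which tends to one in probability. Also $U=U_0+\sqrt{v/(1-w)}\,\xi_1$ and $V=V_0+R_k$, where
$$U_0=-\sqrt{2\hat\kappa(1+\gamma_n)}\,Z,\qquad V_0=\sqrt{k/2}\log\frac v{1-w}=(\eta-\hat\kappa)\sqrt{1+\gamma_n}\,Z+\sqrt{k/2}\log J+o_P(1).$$
The term $\sqrt{k/2}\log J$ is independent of $Z$ and converges weakly to $N(0,\gamma/(1+\gamma))$. By Lemma 3(i), $(U_0,V_0)$ converges weakly to $N_2(0,\Sigma-I)$.

The law of $(U,V)$ is within $o(1)$ in total variation of the law of $(U_0,V_0)$ convolved with $N_2(0,I)$. The density of this convolution converges pointwise. By Scheffé's lemma,
$$(U,V)\to N_2(0,\Sigma)\quad\text{in total variation.}\tag{15}$$

**Step 4: the case $w_\infty<1$ with $(\kappa,\gamma)\ne(0,0)$.** Take the normal distribution under which $U\sim N(0,b_*^2)$ and $\theta_\perp\sim N_k(0,(1-w)I)$ are independent. Under both this law and $\Pi$, the direction of $\theta_\perp$ is uniform and independent of $(U,V)$. So their Hellinger distance equals that between the two laws of $(U,V)$. By (12) and (15), $\limsup\Delta(Y)\le\Psi(\kappa,\gamma)<2$.

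Conversely, let $G_n$ be normal with $H^2(\Pi,G_n)\le\Delta(Y)+o(1)$. Lemma 2 applies. After changing the constants, $((U-a_n)/b_n,V-r_n)\to N_2(0,I)$ under $G_n$. Suppose that $(a_n,\log b_n,r_n)$ is unbounded. Then along a subsequence the law of $(U,V)$ under $G_n$ either escapes every compact set or converges to a singular law. Either alternative, together with (15), gives $\rho(\Pi,G_n)\to0$, which is impossible. So every subsequential limit has the form $N(a,b^2)\otimes N(r,1)$. Monotonicity and upper semicontinuity of $\rho$, with (12), give $\liminf\Delta(Y)\ge\Psi(\kappa,\gamma)$.

**Step 5: expansion of the posterior when $w+\gamma_n\to0$.** We use the familiar device that matching moments removes the low-order terms of a Hermite expansion; see Wu and Yang (2020) and, for a related use, Katsevich and Rigollet (2024). Put
$$\epsilon=w^{3/2}+\gamma_n,\qquad\bar v=Ev,\qquad\varsigma^2=pwh^2\operatorname{Var}Z\sim2w.$$
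In the coordinates $\theta$, $G_*$ has covariance $\operatorname{diag}(\bar v+\varsigma^2,\bar v,\dots,\bar v)$. Standardize so that $G_*=N_p(0,I)$. Then $\Pi$ is a mixture of normal distributions with mean $\mu e_1$, first variance $1+\delta$, and all other variances $1+\zeta\sqrt{2/k}$, where
$$\mu=-\frac{\sqrt{pw}\,h(Z-EZ)}{\sqrt{\bar v+\varsigma^2}},\qquad\delta=\frac v{\bar v+\varsigma^2}-1,\qquad\zeta=\sqrt{k/2}\,\Big(\frac v{\bar v}-1\Big).$$
By construction, $E\mu=E\zeta=E(\delta+\mu^2)=0$.

Write $\|\cdot\|_j$ for the posterior $L^j$ norm, with $j$ fixed. The product of the first two factors in (14) is $1+(\eta-\hat\kappa)hZ-\hat\kappa\eta h^2Z^2$. By Lemma 3(i), it differs from one by $O((w+\gamma_n)/\sqrt p)$ in $L^j$. The independent factor $J$ satisfies
$$\|J-1\|_j=O(\sqrt{\gamma_n/p}),\qquad EJ=1+O(\gamma_n/p),\qquad\operatorname{Var}J=(2+o(1))\gamma_n/p.$$
It follows that
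$$\|\mu\|_j=O(\sqrt w),\qquad\|\delta\|_j=O(w+\sqrt{\gamma_n/p}),\qquad\|\zeta\|_j=O(w+\sqrt{\gamma_n}).\tag{16}$$
The same representation gives
$$E\mu\zeta=(1+o(1))\sqrt{2w}\,(\hat\kappa-\eta)+O(w^{3/2}\gamma_n)=\sqrt2\,w^{3/2}+o(\epsilon),$$
$$E\zeta^2=(1+o(1))\gamma_n+O(w^2+\gamma_n^2)=\gamma_n+o(\epsilon).$$
Apart from these two and $E\mu^2$, every moment of order two or three is $o(\epsilon)$:

- $E\mu\delta=O(p^{-1/2}|E\mu\zeta|)$, because $\delta$ is an affine function of $\zeta$ with slope $O(p^{-1/2})$.
- $E\delta^2+E|\delta\zeta|=O(\epsilon^{7/6}+\epsilon/\sqrt p)$, by (16) and the bounds $w\le\epsilon^{2/3}$, $\gamma_n\le\epsilon$.
- $E\mu^3=o(w^{3/2})$, because $E(Z-EZ)^3\to0$.
- Every other third moment is $O\{(w+\gamma_n)(w+\sqrt{\gamma_n})\}=O(\epsilon^{7/6})$.

Let $D=|\mu|+|\delta|+|\zeta|$. By (16), $ED^4=o(\epsilon)$ and $P(D>1/4)\le4^8ED^8=o(\epsilon^2)$.

Let $\Lambda_{\mu,\delta,\zeta}$ be the density of a mixture component with respect to $G_*$, and put $Q(u)=(u_2^2+\dots+u_p^2)/\sqrt{2k}$. For $D\le1/4$ this density lies in $L^2(\phi)$, and
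$$\mathcal S\Lambda_{\mu,\delta,\zeta}=\exp(\mu u_1+\delta u_1^2/2+\zeta Q)=\sum_{i,j,l\ge0}\frac{\mu^i(\delta/2)^j\zeta^l}{i!\,j!\,l!}\,u_1^{i+2j}Q^l.\tag{17}$$
Direct calculation gives $\|Q\|=1$ and $\|Q^2\|^2=2+4/k$. By (3), $\|Q^l\|^2\le(2l)!/2^l\le2^l(l!)^2$. Also $(i+2j)!\le3^{i+2j}\,i!\,(j!)^2$. Hence the term of (17) with index $(i,j,l)$ has norm at most $|2\mu|^i|2\delta|^j|2\zeta|^l$. The terms with $i+j+l\ge4$ have total norm at most $\sum_{i\ge4}(2D)^i\le32D^4$.

Let $\Lambda=d\Pi/dG_*$ and $\Lambda_0=E[\Lambda_{\mu,\delta,\zeta}\mathbf 1\{D\le1/4\}]$. In the finitely many terms with $i+j+l\le3$, removing the indicator changes the expectation by $O(ED^4)$. The moment calculations above therefore give, in $L^2(\phi)$,
$$\Lambda_0=1+F+o(\epsilon),\qquad\text{where }\ \mathcal SF=\sqrt2\,w^{3/2}u_1Q+\tfrac12\gamma_nQ^2.$$
The polynomial $F$ has Hermite degrees three and four only, and $\|F\|^2\sim2w^3+\gamma_n^2/2\asymp\epsilon^2$.

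For $y\ge-1$ and any real $z$,
$$|\sqrt{1+y}-1-y/2|\le\min(y^2,|y|)\le4z^2+2|y-z|.$$
Apply this with $y=\Lambda_0-1$ and $z=F$. Hypercontractivity gives $\|F^2\|=O(\epsilon^2)$. Moreover $\|\sqrt\Lambda-\sqrt{\Lambda_0}\|^2\le P(D>1/4)=o(\epsilon^2)$. We conclude that
$$\|\sqrt\Lambda-1-F/2\|=o(\epsilon).\tag{18}$$
In particular, by (7), $H^2(\Pi,G_*)\sim w^3/2+\gamma_n^2/8\sim\Psi(\hat\kappa,\gamma_n)$.

**Step 6: optimality of $G_*$ when $w+\gamma_n\to0$.** Let $G$ be any normal distribution with $H(\Pi,G)\le H(\Pi,G_*)$, and let $\Phi=\sqrt{dG/dG_*}$. By the triangle inequality, $\|\Phi-1\|=O(\epsilon)$. The function $\Phi\phi$ is a multiple of a normal density. So $\mathcal S\Phi=A\exp(P_1+P_2)$, where $A$ is a constant and $P_i$ is homogeneous of degree $i$.

The components of degrees zero, one and two show in turn that $|A-1|$, $\|P_1\|$ and $\|P_2+P_1^2/2\|$ are $O(\epsilon)$. By (3), $\|P_2\|=O(\epsilon)$, and the components of $\mathcal S\Phi$ of degrees three and four have norm $O(\epsilon^2)$. These bounds are uniform in $G$. Projecting $\sqrt\Lambda-\Phi$ on Hermite degrees three and four and using (18), we obtain
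$$H(\Pi,G)\ge\|F\|/2-o(\epsilon).$$
Hence $\Delta(Y)\sim H^2(\Pi,G_*)$.

**Step 7: the two upper bounds.** When $w+\gamma_n$ stays away from zero, both bounds follow from $H^2\le2$ and Steps 2 and 4. When $w+\gamma_n\to0$, the bound for $G_*$ is Step 6. For $G_{JS}$, (2) and (14) give
$$H^2(G_*,G_{JS})\le C\Big\{pwh^2(EZ)^2+p\log^2\frac{\bar v}{1-w}+\varsigma^4\Big\}=O(w+\gamma_n^2).$$
The triangle inequality completes the proof. $\square$

### Proof of Theorems 5 and 6

**Parts (ii) and (iii).** We may assume that $\gamma_n$ is bounded, since the first assertion of Theorem 6(iii) is trivial for $p>n/2$. Put $w_0=p/(p+\lambda)$ and $S=\hat\sigma^2/\sigma_0^2$. Then $w/w_0=S(p+\lambda)/\chi^2_p(\lambda)$. By Lemma 1,
$$w/w_0\to1\quad\text{in }L^j(P_0)\text{ for every fixed }j.\tag{19}$$
As a function of $(w,\gamma_n)$, $\Psi(\hat\kappa,\gamma_n)$ is continuous. By (7), it lies between constant multiples of $\min(1,w^3+\gamma_n^2)$. Its value at $w_0$ is $\Psi(p/\lambda,\gamma_n)$.

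Consider the ratio $\Psi(\hat\kappa,\gamma_n)/\Psi(p/\lambda,\gamma_n)$ along a subsequence on which $(w_0,\gamma_n)$ converges. It tends to one in probability, by (7) if the limit is the origin and by continuity otherwise. It is also bounded by $C\{1+(w/w_0)^3\}$, so it is uniformly integrable. The assertions now follow from Proposition 4 and (19).

**Part (i).** Here $\gamma_n\to0$. Let $\alpha=p^2/\lambda$, and pass to a subsequence on which $\alpha$ converges in $[0,\infty]$.

Suppose first that $\alpha\to\infty$. By (19), $pw\to\infty$ in probability and $P_0(w\le2)\to1$. Along data sequences with $w\le2$, Lemma 3 shows that $1/x$ and $v$ are tight under the posterior. So the statistic
$$\sqrt{p/w}-\theta_1=x\sqrt{pw}-\sqrt v\,\xi_1$$
diverges under $\Pi$. Under $G_0$ it is $N(0,1/S)$, and $S\to1$ in probability. Hence $E_0H^2(\Pi,G_0)\to2$.

Now let $\alpha$ be bounded, so that $w_0\sim\alpha/p$. Put $G_1=N((1-w)\hat\beta,\hat\sigma^2(X^TX)^{-1})$. By (2), $H^2(G_{JS},G_1)\le Cpw^2$. Proposition 4 and (19) then give
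$$E_0H^2(\Pi,G_1)\le C\,E_0(w+pw^2+\gamma_n^2)=o(\alpha+\gamma_n).\tag{20}$$
By (1), $\rho(G_1,G_0)=e^{-T_1-T_2}$, where
$$T_1=\frac{pwS}{4(1+S)},\qquad T_2=\frac p2\log\Big\{1+\frac{(\sqrt S-1)^2}{2\sqrt S}\Big\}.$$
By (19), $T_1/\alpha\to1/8$ in $L^2(P_0)$. For known variance $T_2=0$. For unknown variance, $\sqrt m(S-1)\to N(0,2)$, and all moments of $\sqrt m|S-1|$ and $1/S$ are eventually bounded. Hence $E_0T_2\sim\gamma_n/8$ and $E_0T_2^2=O(\gamma_n^2)$. Therefore
$$E_0H^2(G_1,G_0)\sim2-2e^{-(\alpha+\gamma_n)/8}.$$
If $\alpha\to0$, this follows from $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. Otherwise it follows from bounded convergence. By (20) and Minkowski's inequality, $G_1$ may be replaced by $\Pi$. For unknown variance $\gamma_n\sim p/n$, so (i) follows in both cases.

**Theorem 6(iv).** Suppose that $p/\nu\ge\epsilon>0$ and that $H(\Pi,G_n)\to0$ along a subsequence, for some data vectors and normal $G_n$. By Lemma 2, $R-r_n\to N(0,1)$ under $G_n$, and hence also under $\Pi$. So $|E(e^{iR}\mid Y)|\to e^{-1/2}$.

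By (4) and (13), $R$ is the sum of three independent terms under the posterior: $R_k$, $\sqrt{k/2}\log J$, and a function of $\omega$. Since $\sqrt{\nu/2}\log J\to N(0,1)$, we get
$$\limsup|E(e^{iR}\mid Y)|\le e^{-1/2-\epsilon/2},$$
a contradiction. Condition (P) was not used.

Finally, (8) follows by passing to subsequences. Use (i), (ii) and (7) when $p/n\to0$, and (iv) when $p/n$ stays away from zero. $\square$

### Proof of Theorem 7

By (19), $w\to\kappa/(1+\kappa)<1$ in probability. Part (i) then follows from (15).

For (ii), define
$$T(\beta)=\frac{\|X\beta-(1-w)X\hat\beta\|^2-p(1-w)\hat\sigma^2}{\sqrt{2p}\,(1-w)\hat\sigma^2}.$$
Under the posterior,
$$T(\beta)=\frac{U^2+k\exp(V\sqrt{2/k})-p}{\sqrt{2p}}=V+o_P(1).$$
By (i), its posterior $q$-quantile converges in probability to that of $N(0,\Sigma_{22})$. This gives the assertion about $r_Y$.

It remains to show that $T(\beta_0)\to N(0,\Sigma_{22})$ under $P_0$. Write $(X^TX)^{1/2}\hat\beta/\sigma_0=\vartheta+z$, where $\|\vartheta\|^2=\lambda$ and $z\sim N_p(0,I)$. Since $w\|\vartheta+z\|^2=pS$, expanding the square gives
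$$T(\beta_0)=\frac{(1-\hat\kappa)(\|z\|^2-pS)-2\hat\kappa\,\vartheta^Tz}{S\sqrt{2p}}.$$
The variables $S$ and $z$ are independent. So $(\|z\|^2-pS)/\sqrt{2p}$ and $\vartheta^Tz/\sqrt\lambda$ converge jointly to independent $N(0,1+\gamma)$ and $N(0,1)$ variables. By (19), $\hat\kappa\sqrt{\lambda/p}\to\sqrt\kappa$ in probability. The limit of $T(\beta_0)$ is thus centred normal with variance $(1-\kappa)^2(1+\gamma)+2\kappa=\Sigma_{22}$. $\square$

### Proof of Theorem 8

Let $\Pi_t$ be the posterior given $t$. The posteriors given different subsets are mutually singular. So for any $\sigma^2$,
$$\rho(\Pi,G_t(\sigma^2))=\pi(t\mid Y)^{1/2}\rho(\Pi_t,G_t(\sigma^2)).\tag{21}$$
It therefore suffices to study $\Pi_t$. Since $y+1/y\ge2$ for $y>0$, the hypothesis implies $s=o(n)$.

**Step 1: the centre and scale.** We have $\|\hat\beta_t\|^2=o_P(n)$, and hence
$$\|\tilde\beta-\hat\beta_t\|=\|K_t^{-1}A_t\hat\beta_t\|/\tau=o_P(n^{-1/2}).\tag{22}$$
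By Chebyshev's inequality, the probability that $|\hat\beta_{t,i}-\beta_{0i}|>|\beta_{0i}|/4$ for some $i\in t$ is at most $C\sum_{i\in t}(n\beta_{0i}^2)^{-1}\to0$. Also $\sqrt n\min_{i\in t}|\beta_{0i}|\to\infty$. So with probability tending to one, $|\tilde\beta_i|\ge|\beta_{0i}|/2$ for all $i\in t$. It follows that
$$\Gamma:=\sum_{i\in t}(n\tilde\beta_i^2)^{-1}\to0\quad\text{in probability.}$$
Next,
$$Y^TY-\tilde\beta^TK_t\tilde\beta=Y^T(I-P_{X_t})Y+\hat\beta_t^T(A_t/\tau-A_tK_t^{-1}A_t/\tau^2)\hat\beta_t.$$
The first term is $\sigma_0^2(n-s)+O_P(\sqrt n)$. The second is $\beta_{0t}^TA_t\beta_{0t}/\tau+o_P(1)$. With $\nu'=n+c+2rs\sim n$, this gives
$$\tilde\sigma^2/\sigma_0^2-1=B_n/\nu'+O_P(n^{-1/2})=o_P(1).\tag{23}$$

**Step 2: removal of the product.** Let $\Pi_t^\circ$ be the law of $\tilde\beta+\tilde\sigma\sqrt J\,K_t^{-1/2}\xi$, where now $\xi\sim N_s(0,I)$ and $J=\nu'/\chi^2_{\nu'}$ are independent. For known variance, take $J=1$ and $\tilde\sigma=\sigma_0$ here and below. Completing the square shows that $d\Pi_t/d\Pi_t^\circ=\Lambda/E\Lambda$, where
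$$\Lambda=\prod_{i\in t}(1+y_i)^{2r},\qquad y_i=\beta_i/\tilde\beta_i-1.$$
Expectations in this step are under $\Pi_t^\circ$. By Step 1 we may work along data sequences with $\Gamma\to0$ and $\tilde\sigma\to\sigma_0$.

The vector $y$ is $\sqrt J$ times an independent centred normal vector, whose covariance is at most $C\operatorname{diag}\{(n\tilde\beta_i^2)^{-1}\}$. For unknown variance and integers $1\le j\le rs$,
$$EJ^j=\prod_{i=1}^j\frac{\nu'}{\nu'-2i}\le(1+2r)^j.$$
Let $W=2\sum y_i+\sum y_i^2$. Gaussian moment bounds and Minkowski's inequality give, for these $j$,
$$(E|W|^j)^{1/j}\le C(\sqrt{j\Gamma}+j\Gamma)\le Cj\sqrt\Gamma.$$
By the arithmetic–geometric mean inequality and the binomial theorem,
$$\Lambda\le(1+W/s)^{rs}\le\sum_{j=0}^{rs}r^j|W|^j/j!.$$
Since $j^j/j!\le e^j$, we get $E\Lambda\le1+\sum_{j\ge1}(C\sqrt\Gamma)^j\to1$.

Both $\sum y_i$ and $\sum y_i^2$ tend to zero in probability, so $\Lambda\to1$ in probability. Consequently
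$$E|\Lambda-1|=E\Lambda-1+2E(1-\Lambda)_+\to0,$$
and $H(\Pi_t,\Pi_t^\circ)\to0$.

**Step 3: normal approximation.** By convexity and (2),
$$H^2\big(\Pi_t^\circ,N(\tilde\beta,\tilde\sigma^2K_t^{-1})\big)\le\tfrac s8E\log^2J=O(s/n).$$
The eigenvalues of $(X_t^TX_t)^{-1}K_t$ are $1+O(1/n)$. So (2) and (22) show that $H(\Pi_t,G_t(\tilde\sigma^2))\to0$ in probability. With (21), this proves (i) and (ii).

Finally, (1) gives
$$\rho\big(G_t(\tilde\sigma^2),G_t(\sigma_0^2)\big)=\big\{\cosh\log(\tilde\sigma/\sigma_0)\big\}^{-s/2}.$$
This tends to one in probability if and only if $\sqrt s\,(\tilde\sigma^2/\sigma_0^2-1)\to0$ in probability. By (23) and $s=o(n)$, that is equivalent to (10). With (21), this proves (iii). $\square$

## References

Beran, R. (1995). Stein confidence sets and the bootstrap. *Statistica Sinica* 5, 109–127.

Bontemps, D. (2011). Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Annals of Statistics* 39, 2557–2584.

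Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *Journal of the American Statistical Association* 68, 117–130.

Fang, X. and Ghosh, M. (2024). Bernstein von-Mises theorem for g-prior and nonlocal prior. arXiv:2401.14584.

Gao, W. Y. and You, Z. (2026). Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.

Ghosal, S. (1999). Asymptotic normality of posterior distributions in high-dimensional linear models. *Bernoulli* 5, 315–331.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association* 107, 649–660.

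Johnstone, I. M. (2010). High dimensional Bernstein–von Mises: simple examples. *IMS Collections* 6, 87–98.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52, 1384–1409.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *Journal of the American Statistical Association* 103, 410–423.

Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics* 38, 2587–2619.

Sparks, D. K., Khare, K. and Ghosh, M. (2015). Necessary and sufficient conditions for high-dimensional posterior consistency under $g$-priors. *Bayesian Analysis* 10, 627–664.

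Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland.
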